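# A Threshold Theorem for Noisy Robot Programs on Known Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical robot program assumes that every move succeeds. We ask when this assumption can be maintained for arbitrarily long programs on hardware that fails at a constant rate. Our robot translates on the obstacle-free grid $\mathbb Z^k$, starts in a known cell, computes reliably, and receives noisy readings of the color of its cell on a known map. Suppose that every displacement of size at most $n$ can be noticed within distance $R(n)$. If $\sum_n n^{-2}\ln R(n)$ converges, there is a positive noise threshold. Below it, a randomized refinement with two moves per high-level action puts the robot in exactly the intended cell at any given step, except with a small probability that does not grow with the length of the program. For $k\ge2$, $R(1)\ge 8$ and nondecreasing $R(n)/n^2$, the condition is sharp. If the series diverges, then some map with this $R$ defeats every refinement at every positive noise level, even with a perfect sensor and unlimited time. The dividing line is Brjuno's condition from the theory of small divisors.

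## 1 Introduction

A *threshold theorem* says that a machine with unreliable parts may be treated as reliable once the fault rate is below a constant that does not depend on the size of the task. Such theorems justify ignoring noise when designing circuits [17], cellular automata [13] and communication protocols [19]. Cognitive robotics relies on a similar idealization: a Golog program [15] is written for deterministic actions and then run on a robot whose wheels slip and whose sensors err. For this to work, (1) errors must not accumulate, (2) correcting them must not slow the robot down too much, and (3) the correction should not depend on the exact error profile.

Hofmann and Belle [14] formalize the idealization as an *abstraction* of a noisy action theory by a non-stochastic one. They close with the prospect that classical reasoning could suffice for real robots, and they ask when hardware can be changed underneath a fixed high-level program. Their results describe what follows once an abstraction is given. Whether one exists is a separate question. In their example, the successor state axiom sets the position to the measured value, so each reading restores certainty. A sensor with finitely many values in an unbounded world offers no such reset. Distant places look alike, and a robot that has slipped from one to another may slip again before it notices.

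In this paper, we study existence for a robot that translates on an obstacle-free grid, with a known map, a known start and reliable internal computation. Section 3 introduces the two action theories and the *modulus* $R$ of a map, which bounds how far the robot must go to notice a displacement. The decisive quantity is
$$\mathcal B(R)=\sum_{j\ge0}2^{-j}\ln R(2^j).$$
In Section 4, we show that a finite $\mathcal B(R)$ gives a positive threshold, below which one randomized refinement meets all three requirements. We then show that in two or more dimensions, for moduli with $R(1)\ge8$ and $R(n)/n^2$ nondecreasing, the threshold of the worst map lies between $e^{-C\mathcal B(R)}$ and $Ce^{-\mathcal B(R)/2}$. Here $C$ depends only on the dimension. So this threshold is positive exactly when $\mathcal B(R)$ is finite. Section 5 discusses what remains open. Full proofs follow the references.

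## 2 Background and Related Work

**Reasoning about actions.** Bacchus, Halpern and Levesque [1] model a noisy action as a family of outcomes that have likelihoods and that the agent cannot tell apart. The logic $\mathcal{DS}$ [4] gives a modal account of this model, and [14] adds programs. Abstraction by refinement mappings is due to Banihashemi, De Giacomo and Lespérance [2]. It has been extended to nondeterministic theories [3], and abstractions can be computed for some classes of non-probabilistic theories [11]. These works concern exact correspondences between two theories. They do not address the accumulation of small errors.

**Reliable computation.** Our guarantee has the form used by Gács [13] and by Çapuni and Gács [6]: a small error probability at each time, however late. The closest result we know is that of Ostrovsky, Rabani and Schulman [18], whose trajectory codes let a receiver track a walk in a grid over a noisy channel. There, the transmitted symbols are designed for the purpose and may vary with time. Here they are fixed by the environment, and the robot can only choose where to go. A summability condition of the same shape as ours appears as a sufficient condition in the analysis of error islands by Durand, Romashchenko and Shen [10].

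**Navigation.** Active localization chooses moves in order to reduce uncertainty [12]. Chen et al. [7] design colorings of finite grids on which one window determines the position. Martinsson and Uitto [16] show that an agent with unreliable moves can reach a home cell of the infinite plane in finite expected time if the noise is low. Like ours, their agent guesses where to search. We know of no earlier sharp condition on the environment for errors not to accumulate.

**Techniques.** We use Viterbi decoding [22] and heavy-tailed searches in the spirit of Lévy flights [21]. Restricting a union bound to irreducible errors is familiar from coding theory [9]. Lemma 3 follows the pattern by which Siegel [20] and Brjuno [5] count small divisors, and Corollary 2 is analogous to Yoccoz's theorem that Brjuno's condition is optimal [24]. The lower bound uses Bernoulli parts of integer random variables [8]. The only outside theorem we invoke, beyond elementary probability, is the maximal ergodic inequality [23].

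## 3 Robots on a Map

Fix a dimension $k\ge1$. We write $|\cdot|$ for the maximum norm and put $U=\{-1,0,1\}^k$. The distance to the empty set is $\infty$.

### 3.1 Maps

**Definition 1 (Map and Modulus).** A *map* is a function $c:\mathbb Z^k\to O$ into a countable set of colors. The cells that reveal a displacement $v$ form the set
$$D_v=\{z\in\mathbb Z^k: c(z+v)\ne c(z)\}.$$
A nondecreasing function $R:\{1,2,\dots\}\to[2,\infty)$ is a *modulus* of $c$ if $\operatorname{dist}(z,D_v)\le R(|v|)$ for all $z$ and all $v\neq0$.

The modulus involves no probabilities. We always have $\mathcal B(R)\ge2\ln2>1$. By condensation, $\mathcal B(R)$ is finite iff $\sum_n n^{-2}\ln R(n)$ is.

For a running example, let $\pi(i)$ be the parity of the exponent of $2$ in $i$, with $\pi(0)=0$, and let
$$c_\pi(z)=(\pi(z_1),\dots,\pi(z_k)).$$
If $v_i$ is an odd multiple of $2^j$, then every $z$ for which $z_i$ is an odd multiple of $2^{j+1}$ lies in $D_v$. Hence $R(n)=2n$ is a modulus.

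A second example explains the name of the condition. For irrational $\alpha$, color the line by $c(z)=\lfloor(z+1)\alpha\rfloor-\lfloor z\alpha\rfloor$. If $v>0$ and $[z,z+iv)$ misses $D_v$, then $\lfloor(u+v)\alpha\rfloor-\lfloor u\alpha\rfloor$ is constant on that interval. Telescoping gives $i\|v\alpha\|<1$, where $\|\cdot\|$ is the distance to $\mathbb Z$. So $R(n)=2n/\min_{1\le v\le n}\|v\alpha\|$ is a modulus. For this $R$, finiteness of $\mathcal B(R)$ is Brjuno's condition on $\alpha$.

### 3.2 Basic Action Theories

We describe two basic action theories (BATs) in the style of [14], allowing real-valued likelihoods.

#### 3.2.1 A Noisy Basic Action Theory

The low-level theory $\Sigma_l$ has a fluent $\mathit{Loc}(z)$, initially true exactly for $z=0$. Its actions are always possible:

- $\mathit{move}(a,s)$, for $a,s\in U$, adds $a+s$ to the position. The robot chooses the *command* $a$. Nature chooses the *slip* $s$, which the robot does not observe.
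- $\mathit{sense}(o)$ reports a color $o$ chosen by nature. It does not change the position.
- Internal actions toss coins and update auxiliary fluents without error.

A *round* consists of internal actions, one move and one reading. The position after round $t$ is
$$x_t=x_{t-1}+a_t+s_t,\qquad x_0=0,$$
and the reading is $o_t$. Round $t$ is *faulty* if $s_t\neq0$ or $o_t\ne c(x_t)$. We write $\mathcal F_t$ for the history up to the end of round $t$. Fresh coins are independent of everything that precedes them.

**Definition 2 (Noise Profile).** A *profile* specifies the distribution of $(s_t,o_t)$ given the whole history up to the choice of $a_t$. It is *$\varepsilon$-bounded* if each of these distributions gives a faulty round with probability at most $\varepsilon$.

Thus the noise may be biased and may depend on the place, the time and the robot's earlier coin tosses.

#### 3.2.2 An Abstract Basic Action Theory

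The high-level theory $\Sigma_h$ has a fluent $\mathit{At}(z)$, initially true exactly for $z=0$. Its actions $\mathit{step}(b)$, for $b\in U$, are deterministic and always possible:
$$\square\,[\mathit{step}(b)]\mathit{At}(z)\equiv \mathit{At}(z-b).$$
A sequence of these actions determines a *route* $y_0=0,y_1,y_2,\dots$ with $|y_n-y_{n-1}|\le1$.

## 4 Abstraction

A refinement mapping sends high-level fluents to low-level formulas and high-level actions to low-level programs. We map $\mathit{At}$ to $\mathit{Loc}$, so only the programs remain to be chosen. If all slips and readings have positive likelihood, the robot is never again certain of its position after the first move. The exact bisimulation of [14] is then out of reach, and we ask for a small error that is uniform in time.

**Definition 3 (Driver).** A *driver* receives high-level actions one at a time. For each, it performs some rounds and then returns. It may keep internal state between calls. It has *error at most $\eta$* under a profile if, for every route and every $n$, it returns from the $n$-th action in cell $y_n$ with probability at least $1-\eta$. It is *real-time* if every call takes the same fixed number of rounds.

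**Definition 4 (Uniform Abstraction).** $\Sigma_h$ is an *$\eta$-abstraction of $\Sigma_l$ at noise $\varepsilon$* if a single driver has error at most $\eta$ under every $\varepsilon$-bounded profile.

### 4.1 A Real-Time Driver

Given $\varepsilon>0$, put
$$K=4k+7,\qquad \gamma=\frac1{24(3K+10)},\qquad \lambda=\varepsilon^\gamma .$$
In Sections 4.1 to 4.3, the profile is $\varepsilon$-bounded and $\varepsilon$ is small enough that $\lambda\le1/300$. Our driver spends two rounds on each high-level action. It has three parts.

**Estimate.** An *explanation* of the first $T$ rounds is a path $p_0=0,p_1,\dots,p_T$ with $p_t-p_{t-1}-a_t\in U$. Its *cost* is
$$\sum_{t=1}^T\big([p_t-p_{t-1}\ne a_t]+[c(p_t)\neq o_t]\big),$$
where $[\cdot]$ is the indicator. The estimate $\hat x_T$ is the endpoint of a cheapest explanation, with ties broken by a fixed rule. Dynamic programming maintains it with $O(T^k)$ table updates in round $T$.

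**Search.** In each round, independently, the driver starts at most one search. It starts one of *level* $j\ge0$ with probability $\lambda8^{-j}$. Beginning with the current round, this search runs through consecutive *legs* of
$$2^j,\ 2^j,\ 2^{j-1},\ 2^{j-1},\ \dots,\ 1,\ 1$$
rounds. At the start of each leg, a direction is drawn uniformly from $U$. Searches may overlap, and they never pause.

**Command.** If some search is running, $a_t$ is the current direction of the running search that started last. Otherwise $a_t=\operatorname{sgn}(y_{\lceil t/2\rceil}-\hat x_{t-1})$, taken coordinatewise.

The driver uses $c$ and $\varepsilon$, but neither $R$ nor the profile. Searches ignore the estimate, so they work even when the robot is lost. The first lemma says that they prevent the robot from staying near a set for long without entering it. Put
$$\Lambda=(64\cdot9^k/\lambda+1)\,\lceil\log_2(1/\varepsilon)\rceil .$$

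**Lemma 1.** *Let $D\subseteq\mathbb Z^k$ be nonempty, let $\sigma$ be a stopping time, and let $\tau\le\infty$ be the first time after $\sigma$ with $x_\tau\in D$. On $\{\sigma<\infty\}$,*
$$\Pr\Big[\sum_{\sigma\le u<\tau}(1+\operatorname{dist}(x_u,D))^{-K}\ge\Lambda\ \Big|\ \mathcal F_\sigma\Big]\le\varepsilon .$$

### 4.2 Tracking the Position

Fix a time $T$ and a map with modulus $R$, where $\mathcal B(R)<\infty$. We describe a competitor of the true path by its offsets $v_0=0,v_1,\dots,v_T$, where $|v_t-v_{t-1}|\le2$. Round $t$ is a *jump* if $v_t\neq v_{t-1}$, and a *mismatch* if $x_t\in D_{v_t}$. Let
$$\rho_t=\operatorname{dist}(x_t,D_{v_t}).$$

A cheapest explanation may contain many short deviations that have no effect on its endpoint. These must be removed before we count competitors.

**Definition 5 (Alias).** An *alias* is a sequence of offsets with $v_T\ne0$ such that:

- **(A1)** at least a third of the rounds that are jumps or mismatches are faulty;
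- **(A2)** if $t+1$ is a jump, then $v_u\ne v_t$ whenever $t<u\le T$ and $2(u-t)<\rho_t$.

As $D_0$ is empty, an alias never returns to $0$ after its first jump.

**Lemma 2.** *If $\hat x_T\neq x_T$, there is an alias with $v_T=\hat x_T-x_T$.*

**Definition 6 (Events).** The *events* $t_1<\dots<t_N$ of an alias are defined as follows. The time $t_1$ is the first jump. The time $t_{i+1}$, if it exists, is the first $t\in(t_i,T]$ that is a jump, is a mismatch, or satisfies
$$\sum_{t_i\le u<t}(1+\rho_u)^{-K}\ge\Lambda .$$
An event that is neither a jump nor a mismatch is a *timeout*. The *depth* $r_i$ of an event is $\rho_{t_i-1}$, except that $r_i=0$ for timeouts and for $i=1$.

The number of ways to time an event is polynomial in its depth. A single depth can be huge, but the next lemma bounds the geometric mean of the depths.

**Lemma 3.** *Let $\Theta=\ln(2^{16}\Lambda^3)+8K\mathcal B(R)$. Every alias with $N$ events satisfies*
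$$\prod_{i=1}^N(1+r_i)\le e^{N\Theta}\qquad\text{and}\qquad T-t_1+1\le e^{N\Theta}.$$

*Proof idea.* Two offsets that differ by a short vector cannot both be invisible on a large ball, since their difference would be invisible too. So a very deep event is followed by many shallow ones. Summing over dyadic scales produces $\mathcal B(R)$.

Aliases with $N$ events therefore have only exponentially many descriptions, and each description requires at least $N/3$ unlikely things to happen.

**Theorem 1 (Tracking).** *There is a constant $C$, depending only on $k$, with the following property. If $c$ has modulus $R$ and $0<\varepsilon\le e^{-C\mathcal B(R)}$, then under the above driver and every $\varepsilon$-bounded profile,*
$$\Pr\big[\,|\hat x_T-x_T|\ge d\,\big]\le2\varepsilon^{d/12}\qquad\text{for all }T\ge0,\ d\ge1 .$$

### 4.3 The Threshold

The robot moves twice as fast as its route, so it can catch up after slips and searches.

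**Theorem 2 (Threshold).** *Let $c$ have modulus $R$ and let $0<\varepsilon\le e^{-C\mathcal B(R)}$, with $C$ as in Theorem 1. Then $\Sigma_h$ is a $144\varepsilon^\gamma$-abstraction of $\Sigma_l$ at noise $\varepsilon$, by a driver that takes exactly two rounds per action.*

To execute a Golog program, we let a classical interpreter evaluate its tests in $\Sigma_h$ and pass the resulting actions to the driver.

**Corollary 1.** *Under the assumptions of Theorem 2, put $\eta=144\varepsilon^\gamma$. Let $\varphi$ be a fluent sentence and $\delta$ a program with $\Sigma_h\models[\delta]\varphi$. Let $\varphi'$ result from $\varphi$ by replacing $\mathit{At}$ with $\mathit{Loc}$. On any trace of $\delta$ with $n$ actions, the driver stops after $2n$ rounds, and $\varphi'$ then holds with probability at least $1-\eta$. With probability at least $1-\sqrt\eta$, an agent that knows the profile believes $\varphi'$ to degree at least $1-\sqrt\eta$.*

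For the map $c_\pi$, the sum $\mathcal B(R)$ is an absolute constant. Below a noise level that depends only on $k$, a robot that reads $k$ bits per round can thus run programs of any length. Its hardware can be replaced by any other $\varepsilon$-bounded hardware without changing the program or the driver.

The guarantee applies to each step separately. A real-time driver cannot be right at all steps of a long run, because the last move of each call may slip.

### 4.4 Limits of Abstraction

Theorem 2 covers moduli as large as $\exp(n/\ln^2n)$. For real-time drivers under noise of full support, an exponential modulus is necessary on every finitely colored map.

**Theorem 3.** *Let $O$ be finite. Suppose that the slips are independent and identically distributed with support $U$. Suppose that each reading is drawn afresh from a distribution with support $O$ that depends only on the current color. If some real-time driver has error at most $1/8$ under this profile, then $c$ has a modulus of the form $R(n)=Q^n$.*

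It is tempting to expect that every subexponential modulus suffices. This fails in two or more dimensions. Call $R$ *regular* if $R(1)\ge8$ and $R(n)/n^2$ is nondecreasing. Multiplying any modulus by $4n^2$ makes it regular and changes $\mathcal B$ by an additive constant.

For $0<\varepsilon\le1$, the *uniform profile* has a perfect sensor, and all coordinates of all slips are independent. Each equals $1$ and $-1$ with probability $\varepsilon/(2k)$ apiece. This profile is $\varepsilon$-bounded.

**Theorem 4 (Sharpness).** *Let $k\ge2$ and let $R$ be regular. There is a map with at most $2^k$ colors and modulus $R$ for which the following holds. If a driver has error at most $1-\theta$ under the uniform profile, where $\theta>0$, then*
$$\varepsilon\,\theta^4\le6144\,k\,e^{-\mathcal B(R)/2}.$$
*The driver may know the route in advance and use unlimited time, memory and randomness. In particular, if $\mathcal B(R)=\infty$, then for every $\varepsilon\in(0,1]$ and every driver there are routes whose success probability is arbitrarily close to $0$.*

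*Proof idea.* The map consists of bands that reveal the first coordinate modulo a power of two. Bands that reveal it modulo $2^{j+1}$ lie about $R(2^j)$ apart. Between them, the robot has many opportunities to slip by $2^j$, and two such slips can combine into one that the next band does not reveal. From one scale to the next, the probability of a hidden slip is multiplied by the number of opportunities and then squared. If $\mathcal B(R)$ is infinite, this recursion cannot stay small.

Let $\varepsilon^*(R)$ be the supremum of all $\varepsilon\in[0,1]$ such that $\Sigma_h$ is a $\frac12$-abstraction at noise $\varepsilon$ for every map with modulus $R$.

**Corollary 2.** *For $k\ge2$ and regular $R$,*
$$e^{-C\mathcal B(R)}\le\varepsilon^*(R)\le10^5k\,e^{-\mathcal B(R)/2}.$$
*Hence $\varepsilon^*(R)>0$ if and only if $\sum_n n^{-2}\ln R(n)<\infty$.*

For example, if $R$ is regular and $\ln R(n)$ is of order $n/\ln^an$, the threshold is positive exactly when $a>1$. For $a>1$, two rounds per action suffice on every such map at low noise. For $a\le1$, there is a map on which no amount of time helps.

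## 5 Conclusion

We have shown that on a known obstacle-free grid, a property of the noiseless environment guarantees that a noisy robot can run classical programs with constant slowdown and without accumulating error. In two or more dimensions, this property is the weakest possible assumption on a regular modulus. We have made no attempt to optimize the constants.

The characterization concerns the worst map with a given modulus. For an individual map, and for the line, a gap remains between Theorems 2 and 3. Our proofs also use the fact that an offset stays fixed while both paths make the same moves. This fails for robots with an uncertain heading and in the presence of obstacles. These settings, and maps that must be learned during execution, are natural next steps.

## References

[1] F. Bacchus, J. Y. Halpern, H. J. Levesque. Reasoning about noisy sensors and effectors in the situation calculus. *Artificial Intelligence* 111, 1999.

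[2] B. Banihashemi, G. De Giacomo, Y. Lespérance. Abstraction in situation calculus action theories. *AAAI*, 2017. Extended version: arXiv:2410.14712.

[3] B. Banihashemi, G. De Giacomo, Y. Lespérance. Abstraction of nondeterministic situation calculus action theories. *IJCAI*, 2023.

[4] V. Belle, G. Lakemeyer. Reasoning about probabilities in unbounded first-order dynamical domains. *IJCAI*, 2017.

[5] A. D. Brjuno. Analytical form of differential equations. *Trans. Moscow Math. Soc.* 25, 1971.

[6] I. Çapuni, P. Gács. A reliable Turing machine. arXiv:2112.02152, 2021.

[7] C. S. Chen, P. Keevash, S. Kennedy, É. de Panafieu, A. Vetta. Robot positioning using torus packing for multisets. arXiv:2404.09981, 2024.

[8] B. Davis, D. McDonald. An elementary proof of the local central limit theorem. *J. Theoret. Probab.* 8, 1995.

[9] I. Dumer, A. A. Kovalev, L. P. Pryadko. Thresholds for correcting errors, erasures, and faulty syndrome measurements in degenerate quantum codes. *Phys. Rev. Lett.* 115, 2015.

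[10] B. Durand, A. Romashchenko, A. Shen. Fixed-point tile sets and their applications. *J. Comput. Syst. Sci.* 78, 2012.

[11] L. Fang, X. Wang, Z. Chen, K. Luo, Z. Cui, Q. Guan. A syntactic approach to computing complete and sound abstraction in the situation calculus. arXiv:2412.11217, 2024.

[12] D. Fox, W. Burgard, S. Thrun. Active Markov localization for mobile robots. *Robotics and Autonomous Systems* 25, 1998.

[13] P. Gács. Reliable computation with cellular automata. *J. Comput. Syst. Sci.* 32, 1986.

[14] T. Hofmann, V. Belle. Abstracting noisy robot programs. *AAMAS*, 2023. arXiv:2204.03536.

[15] H. J. Levesque, R. Reiter, Y. Lespérance, F. Lin, R. B. Scherl. GOLOG: A logic programming language for dynamic domains. *J. Logic Programming* 31, 1997.

[16] A. Martinsson, J. Uitto. Navigating an infinite space with unreliable movements. arXiv:1907.05935, 2019.

[17] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

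[18] R. Ostrovsky, Y. Rabani, L. J. Schulman. Error-correcting codes for automatic control. *IEEE Trans. Inf. Theory* 55, 2009.

[19] L. J. Schulman. Coding for interactive communication. *IEEE Trans. Inf. Theory* 42, 1996.

[20] C. L. Siegel. Iteration of analytic functions. *Ann. of Math.* 43, 1942.

[21] G. M. Viswanathan et al. Optimizing the success of random searches. *Nature* 401, 1999.

[22] A. J. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Trans. Inf. Theory* 13, 1967.

[23] N. Wiener. The ergodic theorem. *Duke Math. J.* 5, 1939.

[24] J.-C. Yoccoz. Théorème de Siegel, nombres de Bruno et polynômes quadratiques. *Astérisque* 231, 1995.

## Proofs

### Proof of Lemma 1

A search of level $j$ lasts fewer than $2^{j+2}$ rounds. Let $\mu$ be the expected length of the search started in a given round, counting $0$ if there is none. Then $\mu\le\sum_j\lambda8^{-j}2^{j+2}\le6\lambda$. Put $\kappa=4\cdot9^k$.

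*Hitting a cell.* Suppose $|z-x_t|<2^{j+1}$. We claim that, given $\mathcal F_t$, the robot visits $z$ during $(t,t+2^{j+2}]$ with probability at least
$$q_j=\lambda8^{-j}\kappa^{-(j+1)}.$$

With probability $\lambda8^{-j}$, a search of level $j$ starts in round $t+1$. Consider one of its legs, of length $L$, and let $d$ be $z$ minus the position at the start of the leg. Call the leg *good* if:

1. its direction is $\operatorname{sgn}d_i$ in each coordinate with $|d_i|\ge L/2$, and $0$ in the others;
2. every other search started during the leg ends within the leg;
3. twice the total length of those searches, plus the number of nonzero slips in the leg, is less than $L/4$.

Given the past, condition 1 has probability $3^{-k}$. Given this as well, condition 2 fails with probability at most $\sum_{i\ge1}\Pr[\text{length}>i]\le\mu$. Condition 3 fails with probability at most $4(2\mu+\varepsilon)$, by Markov's inequality. As $9\mu+4\varepsilon\le58\lambda<1/2$, each leg is good with conditional probability at least $3^{-k}/2=\kappa^{-1/2}$.

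Suppose that all $2(j+1)$ legs are good. A leg can then be overridden only by searches started within it. So its actual displacement differs from $L$ times its direction by less than $L/4$. It follows that a leg turns $|d|<2L$ into $|d|<5L/4$, and turns $|d|<5L/4$ into $|d|<3L/4$. Thus the two legs of length $L$ turn $|d|<2L$ into $|d|<L$. After the last two legs, $d=0$. This proves the claim.

*The expected sum.* Call $u\ge\sigma$ a *$j$-time* if $2^j\le1+\operatorname{dist}(x_u,D)<2^{j+1}$. Select $j$-times greedily, at least $2^{j+2}$ apart. After each selected time, the robot enters $D$ within $2^{j+2}$ rounds with conditional probability at least $q_j$. The expected number of $j$-times before $\tau$ is therefore at most $2^{j+2}/q_j$. Since $16\kappa2^{-K}\le1/2$, the sum in the lemma has conditional expectation at most
$$\sum_{j\ge0}2^{-jK}\frac{2^{j+2}}{q_j}=\frac{4\kappa}\lambda\sum_{j\ge0}(16\kappa2^{-K})^j\le\frac{8\kappa}\lambda=:A .$$

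*The tail.* Let $\sigma_0=\sigma$, and let $\sigma_{i+1}$ be the first time for which the terms indexed by $[\sigma_i,\sigma_{i+1})$ sum to at least $2A$. They then sum to less than $2A+1$. The expectation bound applies at $\sigma_i$, so on $\{\sigma_i<\tau\}$ Markov's inequality gives $\Pr[\sigma_{i+1}<\tau\mid\mathcal F_{\sigma_i}]\le1/2$.

We have $\Lambda=(2A+1)n$ with $n=\lceil\log_2(1/\varepsilon)\rceil$. A total of at least $\Lambda$ forces $\sigma_n<\tau$, which has probability at most $2^{-n}\le\varepsilon$. ∎

### Proof of Lemma 2

Let $p$ be a cheapest explanation ending in $\hat x_T$, and let $w_t=p_t-x_t$. Scan the times from $0$ to $T$ as follows. At a scan point $t<T$, look for $u\in(t,T]$ with
$$w_u=w_t\quad\text{and}\quad2(u-t)<\operatorname{dist}(x_t,D_{w_t}).$$
If there is one, call $[t,u]$ a *loop* and continue from $u$. Otherwise continue from $t+1$.

Let $v$ be constantly $w_t$ on each loop $[t,u]$ and equal to $w$ elsewhere. Then $v=w$ at all scan points, including $0$ and $T$, and consecutive values of $v$ differ by at most $2$.

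*(A1).* Put $p'=x+v$ and $p''=p-v$. In a round outside the loops, $p'$ agrees with $p$ and $p''$ agrees with $x$, both before and after the move.

In a round of a loop $[t,u]$, the path $p'$ has the increment of $x$, and $p''$ has the increment of $p$. Both $x$ and $p''$ are in cell $x_t$ at time $t$ and move by at most $2$ per round, so they avoid $D_{w_t}$ during the loop. Hence $p'$ sees the same colors as $x$ there, and $p''$ sees the same colors as $p$.

Thus $p'$ and $p''$ are explanations, and
$$\operatorname{cost}(p')+\operatorname{cost}(p'')=\operatorname{cost}(x)+\operatorname{cost}(p).$$
Since $p$ is cheapest, $\operatorname{cost}(p')\le\operatorname{cost}(x)$.

Now compare $p'$ and $x$ round by round. They pay the same in a round that is neither a jump nor a mismatch. In a jump or mismatch that is not faulty, $x$ pays $0$ and $p'$ pays at least $1$. In a faulty one, $p'$ saves at most $2$. So there are at most twice as many non-faulty ones as faulty ones.

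*(A2).* If $t+1$ is a jump of $v$, then $t$ is a scan point at which no loop was found. Let $u>t$ be the first time with $v_u=v_t$, if there is one. Then $u$ is a jump, hence a scan point, so $w_u=w_t$. As no loop was found at $t$, we have $2(u-t)\ge\rho_t$. ∎

### Proof of Lemma 3

Put $t_{N+1}=T+1$ and call the intervals $[t_i,t_{i+1})$ *gaps*. The offset is constant on each gap. By Definition 6,
$$\sum_{t_i\le u<t_{i+1}}(1+\rho_u)^{-K}\le\Lambda+1\le2\Lambda. \tag{1}$$
Define
$$g(n)=2\Lambda(1+R(2n))^K,\qquad G(n)=4n\,g(n).$$
By (1), a gap contains at most $g(n)$ times $u$ with $\rho_u\le R(2n)$. Since $g(n)\ge R(2n)+4$, we also have
$$G(n)\ge2(n\,g(n)+1)+R(2n)+2n. \tag{2}$$

*Claim: for each $n\ge1$, at most $N/n$ events have depth greater than $G(n)$.*

Suppose $r_i>G(n)$ and put $t=t_i-1$. We have $0<|v_t|\le2(i-1)$, so $R(2n)<r_i\le R(2(i-1))$ and therefore $i>n$. Moreover $t_i$ is a jump, because a mismatch without a jump has depth at most $2$.

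We show by induction on $u$ that $\rho_u\le R(2n)$ throughout the gaps $i,\dots,i+n-1$, as far as they exist. If this holds on $[t_i,u)$, then $u-t_i\le n\,g(n)$. By (2), $2(u-t)<r_i$, so (A2) shows that $w=v_u-v_t$ is nonzero. There are at most $n$ jumps in $(t,u]$, so $|w|\le2n$.

Choose $z\in D_w$ with $|z-x_u|\le R(2n)$. Then
$$|z+w-x_t|\le R(2n)+2n+2(u-t)\le G(n)<r_i ,$$
so $z+w\notin D_{v_t}$. Consequently
$$c(z+v_u)=c(z+w+v_t)=c(z+w)\ne c(z).$$
Hence $z\in D_{v_u}$, which completes the induction.

In particular, the next $n$ events, as far as they exist, have depth at most $R(2n)\le G(n)$. So the indices with $r_i>G(n)$ exceed $n$ and lie more than $n$ apart. The claim follows.

*Summation.* Each depth is either at most $G(1)$ or lies in some interval $(G(2^j),G(2^{j+1})]$. By the claim,
$$\frac1N\sum_i\ln(1+r_i)\le\ln(1+G(1))+\sum_{j\ge0}2^{-j}\ln(1+G(2^{j+1})). \tag{3}$$
Since $R\ge2$, we have $1+G(n)\le16n\Lambda R(2n)^{2K}$. The right side of (3) is therefore at most
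$$3\ln(16\Lambda)+4\ln2+8K\mathcal B(R)=\Theta .$$

Finally, $\rho_u\le R(2N)$ on all of $[t_1,T]$, so $T-t_1+1\le Ng(N)\le G(N)$. Each term on the right of (3) is at most $\Theta$. Use the first term if $N=1$, and the term with $2^j<N\le2^{j+1}$ otherwise. This gives $\ln G(N)\le N\Theta$. ∎

### Proof of Theorem 1

The *description* of an alias with $N$ events consists of:

- the time $t_1$ and the offsets $v_{t_1},\dots,v_{t_N}$;
- the type of each event: a timeout, a faulty non-timeout, or a non-faulty non-timeout;
- for each non-timeout $i\ge2$, the depth $r_i$ and the number $\nu_i$ of times $u\in[t_{i-1},t_i)$ with $\rho_u=r_i$.

*Counting descriptions.* We count those that occur in at least one run. By Lemma 3, there are at most $e^{N\Theta}$ values of $t_1$. There are at most $5^{kN}$ sequences of offsets and $3^N$ sequences of types. By (1), $1\le\nu_i\le2\Lambda(1+r_i)^K$. By Lemma 3, the number of choices for the depths and the $\nu_i$ is at most
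$$\sum_{r:\ \prod_i(1+r_i)\le e^{N\Theta}}\ \prod_{i=1}^N2\Lambda(1+r_i)^K\le(2\Lambda)^Ne^{(K+2)N\Theta}\Big(\sum_{r\ge0}(1+r)^{-2}\Big)^N .$$
The last series is less than $2$. So there are at most $H^N$ descriptions, where
$$H=12\cdot5^k\Lambda\,e^{(K+3)\Theta}.$$

*The probability of one description.* Fix a description, and let $D^i$ be the set $D_v$ for its $i$-th offset $v$. On an arbitrary run, define $\tau_1=t_1$, and for $i\ge2$ define $\tau_i\le\infty$ as follows.

- If event $i$ is a timeout, $\tau_i$ is the first $t$ with $\sum_{\tau_{i-1}\le u<t}(1+\operatorname{dist}(x_u,D^{i-1}))^{-K}\ge\Lambda$.
- Otherwise, $\tau_i-1$ is the $\nu_i$-th time $u\ge\tau_{i-1}$ with $\operatorname{dist}(x_u,D^{i-1})=r_i$.

In both cases, $\tau_i-1$ is a stopping time and is at least $\tau_{i-1}$. If the run has an alias with this description, then $\tau_i=t_i$ for all $i$.

For a faulty non-timeout, let $E_i$ say that $\tau_i$ is finite and round $\tau_i$ is faulty. For a timeout, let $E_i$ say that $\tau_i$ is finite and the robot avoids $D^{i-1}$ during $(\tau_{i-1},\tau_i]$. Each $E_i$ belongs to $\mathcal F_{\tau_i}$. With $\tau_0=0$, its probability given $\mathcal F_{\tau_{i-1}}$ is at most $\varepsilon$, by Definition 2 in the first case and by Lemma 1 in the second.

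An alias with this description makes all these $E_i$ true, and by (A1) there are at least $N/3$ of them. So the description occurs with probability at most $\varepsilon^{N/3}$.

*The union bound.* With constants $C_1,C_2$ that depend only on $k$, we have $\Lambda\le C_1\varepsilon^{-2\gamma}$ and hence
$$H\le C_2\,\varepsilon^{-2\gamma(3K+10)}e^{8K(K+3)\mathcal B(R)}=C_2\,\varepsilon^{-1/12}e^{8K(K+3)\mathcal B(R)}.$$
As $\mathcal B(R)>1$, we can choose $C$ so that $\varepsilon\le e^{-C\mathcal B(R)}$ implies both $\lambda\le1/300$ and $H\le\varepsilon^{-1/6}$.

If $|\hat x_T-x_T|\ge d$, Lemma 2 gives an alias with $N\ge d/2$ events. This has probability at most
$$\sum_{N\ge d/2}(H\varepsilon^{1/3})^N\le\sum_{N\ge d/2}\varepsilon^{N/6}\le2\varepsilon^{d/12}.\qquad∎$$

### Proof of Theorem 2

Let $T=2n$. Call a round *disturbed* if a search is running or the slip is nonzero. Consider the following two conditions, each required for all $1\le w\le T$:

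- **(a)** at most $w/8$ of the last $w$ rounds are disturbed;
- **(b)** $|\hat x_{T-w}-x_{T-w}|\le w/8$.

*Both are likely.* By Theorem 1, (b) fails with probability at most $16\sum_{d\ge1}\varepsilon^{d/12}\le32\lambda$.

For (a), we use the maximal ergodic inequality [23]: a stationary sequence of nonnegative integrable variables $Z_i$ satisfies
$$\Pr\big[\sup\nolimits_w(Z_1+\dots+Z_w)/w>\zeta\big]\le\mathbb EZ_1/\zeta\qquad(\zeta>0).$$
The indicators of nonzero slips are stochastically dominated by independent bits of mean $\varepsilon$. The indicators of running searches are dominated by the stationary sequence obtained by also starting searches in rounds $t\le0$. Its mean is at most $\mu\le6\lambda$. Apply the inequality to each sequence, backwards from $T$, with $\zeta=1/16$. Then (a) fails with probability at most $16(\varepsilon+6\lambda)\le112\lambda$.

*Together they imply $x_T=y_n$.* Restrict all positions to one coordinate, and put $e_t=x_t-y_{\lceil t/2\rceil}$. By symmetry, it suffices to refute $e_T\ge1$.

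If the command in an undisturbed round $t$ is $0$ or $1$, then $\hat x_{t-1}+a_t\le y_{\lceil t/2\rceil}$, and so $e_t\le|\hat x_{t-1}-x_{t-1}|$. Hence an undisturbed round with $e_t>|\hat x_{t-1}-x_{t-1}|$ has $x_t=x_{t-1}-1$.

Let $w\ge0$ be least with $e_{T-w}\le(w+1)/8$. It exists because $e_0=0$, and it is positive because $e_T\ge1$. By minimality and (b), each of the last $w$ rounds has $e_t>|\hat x_{t-1}-x_{t-1}|$. So each undisturbed one lowers $x$ by $1$, while each disturbed one raises it by at most $2$. Meanwhile the route moves by at most $\lfloor w/2\rfloor$. With (a), we get
$$e_T\le\frac{w+1}8-w+\frac{3w}8+\frac w2=\frac18,$$
a contradiction. The error is therefore at most $144\lambda$. ∎

### Proof of Corollary 1

The sentence $\varphi$ holds at the end $y_n$ of the route. So $\varphi'$ holds whenever $x_{2n}=y_n$, and Theorem 2 applies. The agent's degree of belief is the conditional probability given its observable history. Its belief in $\neg\varphi'$ thus has expectation at most $\eta$, and Markov's inequality gives the last claim. ∎

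### Proof of Theorem 3

Let the driver take $m$ rounds per action. Let $\zeta>0$ be a lower bound on the probability of every slip and of every reading given any color. Fix a color $o^*$. We may generate readings by letting the sensor be *stuck* with probability $\zeta$, in which case it reports $o^*$ wherever the robot is.

Fix $z$ and $v\ne0$. Put $d=|v|$, $\beta=\zeta^{2d}$ and $\Delta=md\lceil2/\beta\rceil$. Take a route that reaches $z$ in round $t_0$ and then stays there. Divide the next $\Delta$ rounds into blocks of length $d$, and fix a sequence of $d$ slips with sum $v$. The noise can be generated so that each block independently receives each of the following two *tags* with probability $\beta$:

- all slips are zero and the sensor is stuck throughout;
- the slips are the fixed sequence and the sensor is stuck throughout.

No block is tagged with probability at most $e^{-4}$. Exchanging the first tag for the other one, and keeping all other randomness, is a measure-preserving involution.

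Suppose $\operatorname{dist}(z,D_v)>2\Delta+d$. On runs with $x_{t_0}=z$, the exchange shifts all positions after the tagged block by $v$ or $-v$. By induction on the rounds, it changes no reading and no command up to time $t_0+\Delta$. So it maps the event that some block is tagged and $x_{t_0}=x_{t_0+\Delta}=z$ into its complement. Therefore
$$\Pr[x_{t_0}=x_{t_0+\Delta}=z]\le\tfrac12+e^{-4}<\tfrac34,$$
which contradicts error at most $1/8$. Hence $\operatorname{dist}(z,D_v)\le2\Delta+d\le Q^d$ for some $Q\ge2$ that depends only on $m$ and $\zeta$. ∎

### Proof of Theorem 4

Say that an integer random variable has a *$d$-coin of weight $\omega$* if it is distributed as $Y+dI\beta$. Here $Y$ is an integer variable, $I$ is a bit with $\Pr[I=1]\ge\omega$, and $\beta$ is a fair bit independent of $(Y,I)$. We can always arrange that $\Pr[I=1]=\omega$.

If $m$ terms of a sum of independent variables have such a coin, then the sum has a $d$-coin of weight
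$$1-(1-\omega)^m\ge\tfrac12\min(m\omega,1). \tag{4}$$
To see this, use the bit $\beta$ of the first term with $I=1$.

**Lemma 4.** *Let $X_1,X_2,X_3$ be independent, each with a $1$-coin of weight $\omega>0$. Conditioned on either parity, $X=X_1+X_2+X_3$ has a $2$-coin of weight $\omega^2/24$.*

*Proof.* Write $X_i=Y_i+I_i\beta_i$, with independent triples for different $i$. Congruences are modulo $2$, and we condition on $X\equiv e$. Choose $a_i$ with $\Pr[X_i\equiv a_i]\ge1/2$, and $b_i$ with $\Pr[I_i=1,\ Y_i\equiv b_i]\ge\omega/2$.

For $\{i,j,l\}=\{1,2,3\}$, consider the event
$$I_i=I_j=1,\quad Y_i\equiv b_i,\quad Y_j\equiv b_j,\quad\beta_i=\beta_j,\quad X_l\equiv e-b_i-b_j .$$
On it, $X=Y_i+Y_j+X_l+2\beta_i\equiv e$, and $\beta_i$ is still fair and independent of the other terms. So the conditioned sum has a $2$-coin of weight
$$\frac{\omega^2}8\cdot\frac{\Pr[X_l\equiv e-b_i-b_j]}{\Pr[X\equiv e]}.$$

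If $e-b_i-b_j\equiv a_l$ for some $l$, the ratio is at least $1/2$. Otherwise $e-b_i-b_j\equiv a_l+1$ for all three $l$. Adding these congruences gives $e\equiv a_1+a_2+a_3+1$. Then $X\equiv e$ forces $X_l\not\equiv a_l$ for some $l$, so $\Pr[X\equiv e]\le3\max_l\Pr[X_l\not\equiv a_l]$. For the maximizing $l$, the ratio is at least $1/3$. ∎

*The map.* Put $L_{-1}=1$, and for $j\ge0$ let $L_j$ be the largest power of two not exceeding $R(2^j)/2$. By regularity, each $M_j=L_j/L_{j-1}$ is a power of two and at least $4$.

The *band* of a cell $z$ is $h=\lfloor z_2/2\rfloor$. Its *level* $\ell$ is the number of $j\ge0$ with $L_j\mid h$. So the level is at least $j$ iff $L_{j-1}\mid h$. Mark $z$ if $z_1\equiv0\pmod{2^\ell}$, where congruence modulo $2^\infty$ means equality. Let
$$c(z)=\big([z\text{ is marked}],\ \pi(z_2),\dots,\pi(z_k)\big).$$

We check that $R$ is a modulus. If $v_i\ne0$ for some $i\ge2$, then $\operatorname{dist}(z,D_v)\le2|v|\le R(|v|)$, as in Section 3.1. Otherwise, let $v_1$ be an odd multiple of $2^j$. Changing $z_2$ by at most $2L_j\le R(|v|)$ leads to a band of level exactly $j+1$. Changing $z_1$ by at most $2^j$ then leads to a marked cell whose translate by $v$ is unmarked.

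*What the driver can know.* Fix the driver's coins, and consider a run that stops after $T$ rounds. Let $\ell_t$ be the level of the band of $x_t$, and let $S_t$ be the sum of the first coordinates of $s_1,\dots,s_t$. The *record* of the run consists of $T$, the commands, all other coordinates of the slips, and the residues $S_t\bmod2^{\ell_t}$ for $t\le T$.

The record determines all readings. By induction on $t$, any first-coordinate slips with the same residues produce the same readings, commands and stopping time. So, given the record, these slips are distributed as independent variables conditioned on the recorded residues. We will bound the success probability for every record, so it does not matter how the driver decides when to stop.

*Cutting an interval.* Suppose that $\ell_t,\ell_{t'}\ge j$ and that $\ell_u\le j$ for $t<u<t'$. The record determines the residues
$$S_u-S_t\bmod2^{\ell_u}\quad(t<u<t'),\qquad S_{t'}-S_t\bmod2^j .$$
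The *$j$-law* of $[t,t']$ is the distribution of its independent slips conditioned on these residues only.

Cut $[t,t']$ at all times of level at least $j$. All moduli divide $2^j$, and $S-S_t$ is prescribed modulo $2^j$ at each cut. So the conditions split into separate conditions on the pieces. Under the $j$-law of $[t,t']$, the pieces are therefore independent, and each has its own $j$-law.

A *$j$-crossing* is an interval that starts and ends in bands that are adjacent multiples of $L_{j-1}$ and stays strictly between them otherwise. The band changes by at most one per round. So each piece either ends in the band where it started or is a $j$-crossing.

*Hidden coins.* Define
$$\omega_0=\varepsilon/k,\qquad\omega_{j+1}=\tfrac1{96}\min(M_j\omega_j/4,\,1)^2 .$$
We claim that under its $j$-law, the total slip of any $j$-crossing has a $2^j$-coin of weight $\omega_j$.

A $0$-crossing is a single round without conditions. The values $0$ and $1$ each have probability at least $\varepsilon/(2k)$, which gives the claim for $j=0$.

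Now take a $(j+1)$-crossing, first under its $j$-law. It splits into independent pieces, at least $M_j$ of which are $j$-crossings. Divide all pieces into three groups, each containing at least $M_j/4$ such crossings. The three group totals are independent, and each lies in a fixed coset of $2^j\mathbb Z$. By (4), each has a $2^j$-coin of weight $\frac12\min(M_j\omega_j/4,1)$.

Subtract a coset representative from each total and divide by $2^j$. Passing from the $j$-law to the $(j+1)$-law then amounts to conditioning on the parity of the sum. Lemma 4 proves the claim for $j+1$.

*The last approach.* Fix $J\ge0$ and a route that ends in band $L_J/2$. Consider any record that ends in this band, as all others are failures. Let $t$ be the last time at which the band is a multiple of $L_J$. Such a time exists because the robot starts in band $0$.

After $t$, all levels are at most $J$, and $\ell_T=J$. Given the record, the slips of $[t,T]$ are thus independent of the earlier ones and follow the $J$-law. At least $M_J/2$ of the pieces are $J$-crossings. Hence $S_T$ is distributed as
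$$Y+2^J(\beta_1+\dots+\beta_Z),$$
where $Z$ is binomial with parameters $M_J/2$ and $\omega_J$, and the $\beta_i$ are independent fair bits, independent of $(Y,Z)$.

A sum of $n$ fair bits takes no value with probability above $(1+n)^{-1/2}$. Also $\mathbb E[(1+Z)^{-1}]\le2/(M_J\omega_J)$. Success requires one particular value of $S_T$. By Jensen's inequality, its probability given the record is at most $(2/(M_J\omega_J))^{1/2}$. Averaging over records and coins shows that this is an upper bound on $\theta$. With $A=4/\theta^2$, we conclude that $M_J\omega_J\le A$ for every $J$.

*Summation.* Since $A\ge4$ and $M_j\omega_j\le A$, the recursion gives $\omega_{j+1}\ge(M_j\omega_j)^2/(96A^2)$. Equivalently,
$$\frac{\ln\omega_{j+1}}{2^{j+1}}\ge\frac{\ln\omega_j}{2^j}+\frac{\ln M_j}{2^j}-\frac{\ln(96A^2)}{2^{j+1}} .$$
Summing over $j$ and using $\omega_j\le1$ yields
$$\ln\omega_0+\sum_{j\ge0}2^{-j}\ln M_j\le\ln(96A^2).$$
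As $L_j=M_0\cdots M_j>R(2^j)/4$,
$$\sum_{j\ge0}2^{-j}\ln M_j=\frac12\sum_{j\ge0}2^{-j}\ln L_j\ge\frac{\mathcal B(R)}2-\ln4 .$$
Therefore $\varepsilon/k\le384A^2e^{-\mathcal B(R)/2}=6144\,\theta^{-4}e^{-\mathcal B(R)/2}$. ∎

### Proof of Corollary 2

The lower bound is trivial if $\mathcal B(R)=\infty$. Otherwise it follows from Theorem 2, since $144\lambda<1/2$. The upper bound is Theorem 4 with $\theta=1/2$. ∎
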